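# Fully Actuated Lie-Poisson Systems Track with Arbitrarily Small Feedback Exactly When the Inertia Is a Naturally Reductive Tower

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking controller adds a correction to the force that generates the reference. We determine when this correction can be made arbitrarily small for a fully actuated Lie-Poisson system with constant inertia on a connected matrix Lie group. The references considered obey given bounds on the body velocity and on the adjoint operator and its inverse. Suppose the kinetic energy metric is built from a chain of subalgebras with naturally reductive quotients. Then an explicit smooth feedback of arbitrarily small amplitude and gain tracks every such reference from almost every state, and it removes small errors with arbitrarily small relative energy. For every other inertia, each periodic reference is a limit of periodic references along which any controller that keeps the error small needs a definite gain and a definite energy. A finite linear algebra test decides which case holds. We list the inertias of the first kind on $\mathbf{SO}(3)$ and $\mathbf{SE}(3)$, and compute the exact worst-case local control energy of the rigid body in an adapted norm.

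## 1. Introduction

Geometric tracking controllers combine the reference force, a proportional-derivative feedback, and a term that compensates the coupling between the reference velocity and the error [3, 4, 18]. The last term does not shrink when the feedback gains are lowered. Hampsey, van Goor, Banavar and Mahony [9] identify such cancellation as a possible waste of control action. Using a right-invariant error on the cotangent group, they show that the error of a Lie-Poisson system is again Lie-Poisson, with a time-varying inertia (see also [8, 10]). Their controller still compensates the variation of this inertia, and their simulations do not settle which form of compensation is preferable. The underlying question is how much of this action any controller must spend.

For a controllable linear system, stabilisation with arbitrarily small inputs, or with vanishing energy, is possible exactly when no eigenvalue has positive real part [14, 16]. A tracking error instead obeys a nonlinear equation driven by an arbitrary reference. A criterion must therefore be found in the Lie algebra and the inertia themselves.

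Two other lines of work are close to the answer. Bogoyavlenskii [2] constructed inertias from chains of subalgebras and showed that their Euler equations are triangular; their integrability is treated in [12]. The Lie algebra generated by the Jacobians of an Euler equation is used in [1] to prove chaos under random forcing, and is computed there for Galerkin fluid models. We do not know of an earlier converse to the chain construction, or of a classification of the systems that need no compensation.

In this paper we give that classification for all connected matrix Lie groups. The main results are as follows.

1. We define *tower inertias* and show that they are exactly the inertias whose symmetric product is solvable in a sense that can be tested by linear algebra (Theorem 4.3).
2. For a tower inertia, and references with bounded velocity and bounded $\mathrm{Ad}^{\pm1}$, we obtain almost global tracking with arbitrarily small amplitude, gain and local energy (Theorem 5.2).
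3. For any other inertia, we prove a local lower bound on gain and energy. It applies to all controllers and holds on a dense set of periodic references (Theorem 6.4).

Section 2 fixes notation and Section 3 recalls the error system. Sections 4, 5 and 6 prove the three results, which are combined in Theorem 6.6. Section 7 treats $\mathbf{SO}(3)$ and $\mathbf{SE}(3)$.

## 2. Preliminaries

Let $\mathbf G$ be a connected matrix Lie group of dimension $n$, with identity $I$ and Lie algebra $\mathfrak g$. An *inertia* is a symmetric positive definite map $\mathbb I:\mathfrak g\to\mathfrak g^*$. It defines the inner product $(x|y)=\langle\mathbb Ix,y\rangle$, the norm $|x|$, and a complete left-invariant metric on $\mathbf G$ with distance $d$. Orthogonality and skewness refer to this inner product. Gradients and derivatives on $\mathbf G$ are left-trivialised, so that
$$\mathrm dF(Q)\xi=\tfrac{\mathrm d}{\mathrm ds}\big|_{s=0}F(Q\exp s\xi).$$

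A *navigation function* is a proper Morse function $\Upsilon:\mathbf G\to[0,\infty)$ whose only local minimum is $I$. One always exists. Indeed, $\mathbf G$ is diffeomorphic to the product of a compact connected group and a vector space [11], and a closed connected manifold has a Morse function with a single local minimum [13].

A Lie algebra $\mathfrak l$ of linear maps has *infinite type* if, for every $k\ge1$, there is a nonzero homogeneous polynomial vector field of degree $k$ whose Jacobian takes values in $\mathfrak l$. We use the following classical result.

**Theorem 2.1** (É. Cartan; see [6]). *An irreducible complex Lie algebra $\mathfrak l\subset\mathfrak{gl}(\mathbb C^m)$ of infinite type is $\mathfrak{sl}(\mathbb C^m)$, or the algebra $\mathfrak{sp}(\mathbb C^m)$ of a symplectic form, or the sum of one of these with the scalars.*

## 3. Lie-Poisson Systems and Error Systems

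We consider
$$\dot Q=QV,\qquad \dot P=\mathrm{ad}^*_VP+\tau,\qquad P=\mathbb IV,\tag{1}$$
where $\langle \mathrm{ad}^*_VP,\xi\rangle=\langle P,[V,\xi]\rangle$ and the force $\tau\in\mathfrak g^*$ is free. Define a symmetric bilinear map $B$ and linear maps $L(x)$ by
$$2(B(x,y)|\xi)=(x|[y,\xi])+(y|[x,\xi]),\qquad L(x)y=2B(x,y).$$
Then $\dot V=B(V,V)+\mathbb I^{-1}\tau$, and $-2B$ is the symmetric product of [3]. Conservation of energy reads $(B(x,x)|x)=0$, which polarises to
$$(B(x,y)|\xi)+(B(y,\xi)|x)+(B(\xi,x)|y)=0.\tag{2}$$
Summing the definition of $B$ over an orthonormal basis gives
$$\operatorname{tr}L(x)=\operatorname{tr}\mathrm{ad}_x.\tag{3}$$

A *reference* is a smooth curve $Q_d:[0,\infty)\to\mathbf G$, with $V_d$ and $\tau_d$ determined by (1). Let $\mathcal R(\Omega,\Gamma)$ be the class of references with
$$|V_d(t)|\le\Omega,\qquad \|\mathrm{Ad}_{Q_d(t)}^{\pm1}\|\le\Gamma\qquad(t\ge0).$$
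Bounds of this kind are also used in [9]. A reference is *periodic* if $Q_d$ is periodic. Every periodic reference belongs to some $\mathcal R(\Omega,\Gamma)$.

We use the right-invariant error of [9], with its momentum component written as a body velocity:
$$Q_E=QQ_d^{-1},\qquad v=V-V_d,\qquad u=\mathbb I^{-1}(\tau-\tau_d).$$
Put $E=(Q_E,v)$ and $\|E\|^2=d(Q_E,I)^2+|v|^2$. The error system is
$$\dot Q_E=Q_E\,\mathrm{Ad}_{Q_d}v,\qquad \dot v=L(V_d)v+B(v,v)+u.\tag{4}$$
Since $d(Q,Q_d)\le\Gamma\, d(Q_E,I)$, convergence of $\|E\|$ to zero implies tracking. The input $u$ is the control action that we wish to make small. In these variables the feedforward term of [9] is exactly $u=-L(V_d)v$.

**Example 3.1 (The rigid body).** On $\mathbf{SO}(3)$, with principal moments $\mathbb I_1\le\mathbb I_2\le\mathbb I_3$,
$$B(\omega,\omega)=(-a_1\omega_2\omega_3,\ a_2\omega_3\omega_1,\ -a_3\omega_1\omega_2),\tag{5}$$
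where $a_1=(\mathbb I_3-\mathbb I_2)/\mathbb I_1$, $a_2=(\mathbb I_3-\mathbb I_1)/\mathbb I_2$ and $a_3=(\mathbb I_2-\mathbb I_1)/\mathbb I_3$.

## 4. Tower Inertias

**Definition 4.1.** The inertia is a *tower* if there is an orthogonal decomposition $\mathfrak g=\mathfrak m_1\oplus\dots\oplus\mathfrak m_r$ such that each $\mathfrak k_j=\mathfrak m_1\oplus\dots\oplus\mathfrak m_j$ is a Lie subalgebra and, with $\mathfrak k_0=0$,
$$[\mathfrak k_{j-1},\mathfrak m_j]\subset\mathfrak m_j,\qquad ([x,y]|y)=0\quad\text{for }x\in\mathfrak k_j,\ y\in\mathfrak m_j.\tag{6}$$

Condition (6) says that each $\mathfrak k_j=\mathfrak k_{j-1}\oplus\mathfrak m_j$ is a naturally reductive decomposition. The case $r=1$ is a bi-invariant metric. We write $V_j$ for the component of $V$ in $\mathfrak m_j$, and $V_{<j}$ for its component in $\mathfrak k_{j-1}$.

Call a subspace of $\mathfrak g$ *invariant* if every $L(x)$ preserves it. Set $\mathfrak b_0=\mathfrak g$, and let $\mathfrak b_{j+1}$ be the smallest invariant subspace containing $B(\mathfrak b_j,\mathfrak b_j)$. This sequence is the analogue of the Penico series of a Jordan algebra. It decreases, and it is constant after at most $n$ steps.

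**Lemma 4.2.** *If $\mathfrak a$ is invariant, then $B(\mathfrak a^\perp,\mathfrak a^\perp)\subset\mathfrak a^\perp$, and $L(x)|_{\mathfrak a}$ is skew for every $x\in\mathfrak a^\perp$.*

*Proof.* For $x\in\mathfrak a^\perp$ and $y\in\mathfrak a$, identity (2) gives $(B(x,x)|y)=-2(B(x,y)|x)=0$ and $2(B(x,y)|y)=-(B(y,y)|x)=0$. ∎

**Theorem 4.3.** *The inertia is a tower if and only if $\mathfrak b_n=0$. For a tower,*
$$B(V,V)_j=A_j(V_{<j})V_j,\qquad j=1,\dots,r,\tag{7}$$
*where $A_j$ is a linear map from $\mathfrak k_{j-1}$ to the skew operators on $\mathfrak m_j$.*

*Proof.* Suppose first that the inertia is a tower, and let $\xi\in\mathfrak m_j$. We have $(B(V,V)|\xi)=\sum_i(V|[V_i,\xi])$. By (6):

- a term with $i>j$ equals $(V_i|[V_i,\xi])=0$;
- a term with $i<j$ equals $(V_j|[V_i,\xi])$;
- the term with $i=j$ equals $(V_{<j}|[V_j,\xi])$.

Hence
$$(B(V,V)|\xi)=(V_j|[V_{<j},\xi])+(V_{<j}|[V_j,\xi]).$$
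The right side is bilinear in $(V_{<j},V_j)$ and vanishes when $\xi=V_j$. This proves (7). It follows that each $\mathfrak k_j^\perp$ is invariant and contains $B(\mathfrak k_{j-1}^\perp,\mathfrak k_{j-1}^\perp)$. So $\mathfrak b_j\subset\mathfrak k_j^\perp$, and $\mathfrak b_n=0$.

For the converse, define $\mathfrak k_j=\mathfrak b_j^\perp$. The main point is that these spaces are Lie subalgebras.

Identify $\xi\in\mathfrak g$ with the linear function $V\mapsto(V|\xi)$. For subspaces $W,W'$, let $WW'$ be the space of quadratic forms spanned by products of their elements. The Lie bracket extends to a Poisson bracket on polynomials. With $h=\frac12|V|^2$, put $D=\{h,\cdot\}$. Then $(D\xi)(V)=(B(V,V)|\xi)$, and the Jacobi identity gives
$$D[\xi,\eta]=\{D\xi,\eta\}+\{\xi,D\eta\}.\tag{8}$$
The space $W^\perp$ is invariant exactly when $DW\subset WW$. If $W\supset\mathfrak k_j$, a form in $WW$ vanishes on $\mathfrak b_j$ exactly when it lies in $\mathfrak k_jW$. Therefore
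$$\mathfrak k_{j+1}\text{ is the largest subspace }W\supset\mathfrak k_j\text{ with }DW\subset\mathfrak k_jW.\tag{9}$$

Assume inductively that $\mathfrak k=\mathfrak k_j$ is a subalgebra, and let $W=\mathfrak k_{j+1}$. Put $W'=W+[\mathfrak k,W]$. By (8),
$$D[\mathfrak k,W]\subset\{\mathfrak k\mathfrak k,W\}+\{\mathfrak k,\mathfrak kW\}\subset\mathfrak kW'.$$
Thus $W'=W$ by (9). Now put $W''=W+[W,W]$. Using $[\mathfrak k,W]\subset W$, we get
$$D[W,W]\subset\{\mathfrak kW,W\}\subset WW+\mathfrak kW''.$$
Let $\zeta\in W''\cap W^\perp$, and write $D\zeta=q_1+q_2$ with $q_1\in WW$ and $q_2\in\mathfrak k(W''\cap W^\perp)$. The form $q_2$ vanishes on $W$. So does $D\zeta$, because $B(W,W)\subset W$ by Lemma 4.2. Hence $q_1$ vanishes on $W$, which forces $q_1=0$. Thus $DW''\subset\mathfrak kW''$, and (9) gives $W''=W$. This completes the induction.

If $\mathfrak b_n=0$, the chain ends at $\mathfrak g$. Let $\mathfrak m_j=\mathfrak k_j\cap\mathfrak k_{j-1}^\perp$ and take $y\in\mathfrak m_j$. For $x\in\mathfrak k_j$, the form $Dx\in\mathfrak k_{j-1}\mathfrak k_j$ vanishes at $y$, so $(y|[y,x])=0$. For $x,x'\in\mathfrak k_{j-1}$, invariance of $\mathfrak b_{j-1}$ gives
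$$0=2(B(x',y)|x)=(x'|[y,x])+(y|[x',x])=(x'|[y,x]).$$
So $[y,x]\in\mathfrak m_j$, and (6) holds. ∎

**Example 4.4.** Take a chain of subalgebras of a compact Lie algebra, and rescale a bi-invariant metric on each successive orthogonal complement. The result is a tower; these are the chain metrics of [2, 12]. Every inertia on a two-step nilpotent group is a tower, with $\mathfrak m_1$ the centre. A group that is not unimodular has no tower inertia, by (3) and (7).

## 5. Tracking Control for Tower Inertias

By (4), the choice $v=u=0$ holds $Q_E$ fixed at any value. The right-invariant error can therefore be moved slowly at small cost. We move it along the vector field of the next lemma, which is proved in Appendix A.

**Lemma 5.1.** *Let $\Upsilon$ be a navigation function. There is a smooth $\varphi>0$ such that $F=\varphi\nabla\Upsilon$ and its first two derivatives are bounded, and such that every solution of*
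$$\dot Q=Q\big(-\delta F(Q)+\zeta(t)\big),\qquad 0<\delta\le1,$$
*with $\zeta$ continuous and exponentially decaying, converges to a critical point of $\Upsilon$.*

Choose a smooth function $s$ with $s(\rho)=\rho$ on $[0,1]$, $0\le s'\le1$ and $s\le2$. The map $\operatorname{sat}(y)=s(|y|)\,y/|y|$ is smooth and $1$-Lipschitz. For gains $k_1,\dots,k_r,\delta>0$, define
$$v^\star=-\delta\,\mathrm{Ad}_{Q_d}^{-1}F(Q_E),\quad V^\star=V_d+v^\star,\quad z=v-v^\star,\quad H=\mathrm{Ad}_{Q_d}^{-1}\,\mathrm dF(Q_E)\,\mathrm{Ad}_{Q_d}.$$
The control law is
$$u=w-\sum_{j=1}^rk_j\operatorname{sat}(z_j),\qquad w=B(V_d,V_d)-B(V^\star,V^\star)-[V_d,v^\star]-\delta Hv^\star.\tag{10}$$
It is a smooth function of the current values of $(Q,V,Q_d,V_d)$. The virtual velocity follows [15], and the saturations with separated gains are in the spirit of [16, 17].

Since $\dot v^\star=-[V_d,v^\star]-\delta Hv$, the closed loop is
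$$\dot Q_E=Q_E\big(-\delta F(Q_E)+\mathrm{Ad}_{Q_d}z\big),\tag{11a}$$
$$\dot z=B(V,V)-B(V^\star,V^\star)+\delta Hz-\sum_jk_j\operatorname{sat}(z_j).\tag{11b}$$

**Theorem 5.2.** *Let the inertia be a tower and let $\Omega,\Gamma,\varepsilon>0$. There are gains for which (10) has the following properties, for every reference in $\mathcal R(\Omega,\Gamma)$.*

1. *The bound $|u|\le\varepsilon$ holds everywhere. As a function of $E$, the input $u$ is globally $\varepsilon$-Lipschitz and vanishes at zero error.*
2. *Zero error is locally exponentially stable, and $\int_0^\infty|u|^2\,\mathrm dt\le\varepsilon\|E(0)\|^2$ when $\|E(0)\|$ is sufficiently small.*
3. *The error satisfies $\|E(t)\|\to0$ for all initial states outside a set of measure zero.*

*Proof.* Constants $a,c,C$ do not depend on the gains. Constants $C_k$ may depend on $k_1,\dots,k_r$, but not on $\delta$. None depends on the initial state or on the reference within its class. All gains are at most $1$, and $\delta$ is small enough that $|v^\star|\le1$.

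*Step 1: choice of gains.* For any $V,V'$, formula (7) gives
$$\big(B(V,V)-B(V',V')\big)_j=A_j(V_{<j})(V-V')_j+A_j\big((V-V')_{<j}\big)V'_j.\tag{12}$$
The first term on the right is orthogonal to $(V-V')_j$. Take $V'=V^\star$, so that $|V'|\le\Omega+1$. As long as all $|z_j|\le1$, we have, for almost every $t$,
$$\tfrac{\mathrm d}{\mathrm dt}|z_j|\le-k_j|z_j|+a\sum_{i<j}|z_i|+C\delta\sum_i|z_i|.\tag{13}$$
Let $M_\delta$ be the matrix of the right side. Its off-diagonal entries are nonnegative. Hence $|z_j|\le y_j$, where $\dot y=M_\delta y$ and $y_j(0)=|z_j(0)|$.

The matrix $M_0$ is triangular and Hurwitz. For $\delta=0$, Young's inequality gives
$$k_j\|y_j\|_{L^2}\le\sqrt{k_j/2}\,\Big(y_j(0)+a\sum_{i<j}\|y_i\|_{L^1}\Big).$$
The bracket does not depend on $k_j,\dots,k_r$. Given $\eta>0$, we can therefore choose $k_1,k_2,\dots$ in turn so that $\sum k_j\le\eta$ and $\sum k_j\|y_j\|_{L^2}\le\eta|y(0)|$. By continuity, for all small $\delta$ the matrix $M_\delta$ is Hurwitz and
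$$\sum_jk_j\|y_j\|_{L^2}\le2\eta|y(0)|,\qquad \|y\|_{L^1}+\|y\|_{L^\infty}\le C_k|y(0)|.\tag{14}$$

*Step 2: amplitude, gain and energy.* The functions $v^\star$ and $w$ do not depend on $v$. They are bounded by $C\delta$, are $C\delta$-Lipschitz in $Q_E$, and vanish at $Q_E=I$. So the amplitude and the Lipschitz constant of $u$ are at most $2\eta+C\delta$.

The derivative $\mathrm dF(I)$ is symmetric positive definite. In a fixed neighbourhood of $I$, the coordinate $e=\log Q_E$ therefore satisfies
$$\tfrac{\mathrm d}{\mathrm dt}|e|\le-c\delta|e|+C|z|.$$
By (14), a solution with small initial error stays in this neighbourhood and keeps all $|z_j|\le1$. Together with (13), this gives local exponential stability. Since $|w|\le C\delta|e|$, we also have
$$\|w\|_{L^2}\le C\sqrt\delta\,\big(|e(0)|+\|z\|_{L^1}\big).\tag{15}$$
Hence $\|u\|_{L^2}\le(C\eta+C_k\sqrt\delta)\|E(0)\|$. Claims 1 and 2 follow by taking first $\eta$ and then $\delta$ small.

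*Step 3: large errors.* Apply (12) with $V'=V_d$. Along every solution,
$$\tfrac{\mathrm d}{\mathrm dt}|v_j|\le-k_j\min(|v_j|,1)+a\sum_{i<j}|v_i|+C\delta.$$
In particular, solutions exist for all time. Suppose that $\limsup|v_i|\le C_k\delta$ for $i<j$. For small $\delta$, the sum of the last two terms is eventually at most $C_k\delta<k_j$, with a new constant. Then $\limsup|v_j|\le C_k\delta/k_j$.

By induction, for small $\delta$, every solution eventually has all $|z_j|<1$. From then on (13) applies, so $z$ decays exponentially. By (11a) and Lemma 5.1, $Q_E$ converges to a critical point $Q_*$ of $\Upsilon$. Consequently $v^\star\to0$ and $v\to0$.

*Step 4: the exceptional set.* Let $Q_*\ne I$ and write $Q_E=Q_*\exp e$. The map $\mathrm dF(Q_*)$ is symmetric and invertible, and it has a negative eigenvalue. Split $e=e^++e^-$ along the unstable and stable subspaces of $-\mathrm dF(Q_*)$. On the ball of radius $\rho$ in the variables $(e,z)$,
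$$\dot e=-\delta\,\mathrm dF(Q_*)e+\mathrm{Ad}_{Q_d}z+R_1,\qquad \dot z=\Lambda(t)z+R_2.$$
The remainders are $O(\rho)$-Lipschitz uniformly in $t$, and solutions of $\dot z=\Lambda(t)z$ satisfy (13).

Let $\theta^\top=-(1,\dots,1)M_\delta^{-1}$, a vector with positive entries. For the difference $\Delta$ of two solutions in the ball, set
$$p=|\Delta e^+|-|\Delta e^-|-(2\Gamma+1)\sum_j\theta_j|\Delta z_j|.$$
For small $\rho$ there is $c'>0$ with $\dot p\ge c'(|\Delta e|+|\Delta z|)\ge c'p$. If both solutions stay in the ball from an integer time $t_0$ onwards, then $p$ is bounded, so $p(t_0)\le0$.

The states of such solutions at time $t_0$ thus lie on a Lipschitz graph over the variables $(e^-,z)$. This is a null set, and so is its preimage at time zero. Taking the union over $t_0$ and over the countably many critical points proves claim 3. ∎

**Remark 5.3.** The convergence rate obtained tends to zero with $\varepsilon$. The theorem concerns the control action needed for tracking, not the action needed for a prescribed rate.

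## 6. Unavoidable Control Action

For the other inertias we must produce instability along curves that close up in $\mathbf G$. We first identify the Lie algebra generated by the maps $L(x)$ on a suitable subquotient.

**Lemma 6.1.** *Suppose that the inertia is not a tower. There are invariant subspaces $\mathfrak a'\subset\mathfrak a$ such that $\mathfrak e=\mathfrak a/\mathfrak a'$ has dimension $m\ge2$ and the following hold. Here $L_{\mathfrak e}(x)$ is the map induced by $L(x)$ on $\mathfrak e$, and $\mathfrak l$ is the Lie algebra generated by these maps.*

1. *Either $\mathfrak l=\mathfrak s$ or $\mathfrak l=\mathfrak s\oplus\mathbb R\,\mathrm{Id}$, where $\mathfrak s$ is $\mathfrak{sl}(\mathfrak e)$ or $\mathfrak{sp}(\mathfrak e)$.*
2. *The linear space $L_{\mathfrak e}(\mathfrak g)$ is a proper subspace of $\mathfrak l$.*

*Proof.* Take a maximal flag of invariant subspaces. If $B(\mathfrak a,\mathfrak a)\subset\mathfrak a'$ for every consecutive pair $\mathfrak a'\subset\mathfrak a$, then $\mathfrak b_n=0$, contrary to Theorem 4.3. Choose a pair for which this inclusion fails, and identify $\mathfrak e$ with $\mathfrak a\cap\mathfrak a'^\perp$. The induced product $B_{\mathfrak e}$ is nonzero and satisfies (2), so $m\ge2$. By maximality of the flag, $\mathfrak l$ is irreducible.

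*The algebra $\mathfrak l$ has infinite type.* The vector fields with Jacobian in $\mathfrak l$ are closed under brackets. They include the constant fields and $X(y)=B_{\mathfrak e}(y,y)$. Thus, for $\xi\in\mathfrak e$, the field $Y_k=\mathrm{ad}_X^k\xi$ is homogeneous of degree $k$ and has Jacobian in $\mathfrak l$. Let $h=\frac12|y|^2$. Since $Xh=0$, along a trajectory $y(t)$ of $X$ we have
$$(Y_kh)(y(t))=\frac{\mathrm d^k}{\mathrm dt^k}(y(t)|\xi).$$
As $X\neq0$, we can choose the trajectory and $\xi$ so that $(y(t)|\xi)$ is not constant. It is bounded, so it is not a polynomial. Hence no $Y_k$ vanishes.

*The complexification is irreducible.* Otherwise $\mathfrak e$ has a complex structure $J$ commuting with $\mathfrak l$, and $B_{\mathfrak e}$ is complex bilinear. Identity (2) at $(x,Jx,Jx)$ gives $(JB_{\mathfrak e}(x,x)|Jx)=0$. The $J$-invariant inner product $g(x,y)=(x|y)+(Jx|Jy)$ therefore satisfies $g(B_{\mathfrak e}(x,x),x)=0$. Polarising,
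$$g(B_{\mathfrak e}(x,x),y)=-2g(B_{\mathfrak e}(x,y),x).$$
Replacing $x$ by $Jx$ changes the sign of the left side and preserves the right side. So $B_{\mathfrak e}=0$, a contradiction.

Theorem 2.1 now applies to $\mathfrak l\otimes\mathbb C$. In the symplectic case, the form preserved by the derived algebra is unique up to scale, so it can be taken real. Taking real points proves claim 1.

For claim 2, note that $L_{\mathfrak e}(x)$ is zero for $x\in\mathfrak a'$ and is skew for $x\in\mathfrak a^\perp$, by Lemma 4.2. If $L_{\mathfrak e}(\mathfrak g)=\mathfrak l$, then $\mathfrak l\cap\mathfrak{so}(\mathfrak e)$ has codimension at most $m$ in $\mathfrak l$. On the other hand, a compact subgroup has codimension at least $m(m+1)/2-1$ in $\mathbf{SL}(\mathfrak e)$, and at least $m(m+2)/4$ in $\mathbf{Sp}(\mathfrak e)$. The only possibility is $m=2$ and $\mathfrak l=\mathfrak{sl}(\mathfrak e)$.

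In dimension two, energy conservation forces $X(y)=(b|y)\,y^\perp$, where $b\ne0$ and $y^\perp$ is $y$ turned through a right angle. Then $\operatorname{tr}L_{\mathfrak e}(y)=(b|y^\perp)$ is not identically zero. This is a contradiction. ∎

**Remark 6.2.** The proof of claim 1 uses only irreducibility and energy conservation. So whenever the Jacobians of a nonzero energy-conserving homogeneous quadratic vector field act irreducibly, they generate a Lie algebra that is transitive on nonzero vectors. Transitivity is the algebraic condition behind the chaos results of [1]. For general families of matrices it is stronger than irreducibility [7].

The *monodromy* of a closed curve $Q:[0,T]\to\mathbf G$ with body velocity $V$ is $\Phi(T)$, where $\dot\Phi=L(V)\Phi$ and $\Phi(0)=\mathrm{Id}$. It is unchanged by left translation and by monotone reparametrisation. By (3),
$$\det\Phi(T)=\det\mathrm{Ad}_{Q(0)^{-1}Q(T)}=1.$$

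**Lemma 6.3.** *Suppose that the inertia is not a tower. Let $Q_0$ be a periodic reference and let $k\ge0$. Then $Q_0$ is a limit, in the $C^k$ norm on $[0,\infty)$, of periodic references whose monodromy has an eigenvalue of modulus greater than one. Their periods are multiples of the period of $Q_0$.*

*Proof.* Let $T$ be the period of $Q_0$.

*Step 1: one unstable loop.* We compute the holonomy of the invariant connection defined by $L_{\mathfrak e}$. Let $\mathfrak h\subset\mathfrak g\oplus\mathfrak l$ be the Lie algebra generated by the pairs $(x,-L_{\mathfrak e}(x))$. Then $\mathfrak n=\{Y:(0,Y)\in\mathfrak h\}$ is an ideal of $\mathfrak l$. If $\mathfrak n=0$, then $\mathfrak h$ is a graph over $\mathfrak g$ and $\mathfrak l=L_{\mathfrak e}(\mathfrak g)$, which Lemma 6.1 excludes. So $\mathfrak n$ contains $\mathfrak s$ or the scalars.

Let $\widetilde{\mathbf G}$ be the universal cover of $\mathbf G$. The connected subgroup of $\widetilde{\mathbf G}\times\mathbf{GL}(\mathfrak e)$ with Lie algebra $\mathfrak h$ is generated by the elements $(\exp x,\exp(-L_{\mathfrak e}(x)))$. Let $N$ lie in the connected group of $\mathfrak n$. Writing $(1,N^{-1})$ as a product of these generators gives a piecewise smooth contractible loop in $\mathbf G$ whose monodromy on $\mathfrak e$ is $N$.

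Insert a left translate of this loop into $Q_0$ at time $T/2$. After reparametrisation we get a smooth closed curve $Q_1$ on $[0,T]$ that agrees with $Q_0$ near the endpoints. Its monodromy on $\mathfrak e$ is conjugate to $NN_0$, where $N_0$ is a fixed element of the connected group of $\mathfrak l$. Because $\mathfrak n$ contains $\mathfrak s$ or the scalars, we can choose $N$ so that $NN_0$ has an eigenvalue off the unit circle. This is also an eigenvalue of the full monodromy of $Q_1$.

*Step 2: nearby loops.* Subdividing a smooth contraction of $Q_0^{-1}Q_1$ gives functions $\xi_1,\dots,\xi_l\in C_c^\infty((0,T),\mathfrak g)$ such that the family
$$Q_\vartheta(t)=Q_0(t)\exp(\vartheta\xi_1(t))\cdots\exp(\vartheta\xi_l(t))$$
passes through $Q_1$ at $\vartheta=1$. Its monodromy $\Phi_\vartheta$ is real analytic in $\vartheta\in\mathbb R$.

Fix $\eta>0$, and let $\mathcal S$ be the semigroup generated by the $\Phi_\vartheta$ with $|\vartheta|<\eta$. Each element of $\mathcal S$ is the monodromy of a concatenation of these curves. Such a concatenation extends to a periodic reference within $O(\eta)$ of $Q_0$ in $C^k$. It suffices to find an element of $\mathcal S$ with spectral radius above one.

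Suppose there is none. Since all determinants are one, every eigenvalue of every element has modulus one. We use a standard argument on distal matrix groups (cf. [5]). On a composition factor of $\mathfrak g$ under $\mathcal S$, the span of $\mathcal S$ is an irreducible associative algebra, so its trace form is nondegenerate. Choose a basis of this algebra from $\mathcal S$. The traces of the products of elements of $\mathcal S$ with this basis are bounded, so $\mathcal S$ is bounded on the factor. Its closure there is a compact semigroup of matrices with determinant $\pm1$, hence a compact group. It therefore preserves an inner product.

Thus, for $|\vartheta|<\eta$, the maps $\Phi_\vartheta$ preserve one flag and act isometrically on its quotients. These are analytic identities in $\vartheta$, so they hold at $\vartheta=1$. This contradicts Step 1. ∎

**Theorem 6.4.** *Suppose that the inertia is not a tower. Every uniform $C^k$ neighbourhood of a periodic reference contains a periodic reference with the following property. There are $\rho,\mu,c,\gamma>0$ and a nonempty open cone $\mathcal C\subset\mathfrak g\times\mathfrak g$ such that, if $(\log Q_E(0),v(0))\in\mathcal C$ and an input $u\in L^2_{\rm loc}$ keeps $\|E(t)\|\le\rho$ for all $t\ge0$, then*
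$$\int_0^\infty e^{-\mu t}|u|^2\,\mathrm dt\ \ge\ c\,\|E(0)\|^2+\gamma^2\int_0^\infty e^{-\mu t}\|E\|^2\,\mathrm dt.\tag{16}$$
*In particular, such an input has energy at least $c\|E(0)\|^2$, and no controller with $|u|\le\gamma\|E\|$ makes zero error Lyapunov stable.*

*Proof.* Take a reference from Lemma 6.3. In the coordinates $x=(\log Q_E,v)$, for which $|x|$ is comparable to $\|E\|$, system (4) is
$$\dot x=\begin{pmatrix}0&\mathrm{Ad}_{Q_d}\\0&L(V_d)\end{pmatrix}x+\begin{pmatrix}0\\u\end{pmatrix}+O(|x|^2).$$
By Floquet's theorem, a real periodic change of variables turns the linear part into a constant matrix $A_0$. This matrix has an eigenvalue with positive real part. Choose $\mu>0$ so that $A_0-\frac\mu2\mathrm{Id}$ is hyperbolic and has a nontrivial unstable subspace.

Solving a Lyapunov equation on each of the two spectral subspaces gives a Chetaev function. It is a periodic quadratic form $q(t,x)$, positive for some $x$ at $t=0$, with
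$$\dot q\ge\mu q+3|x|^2-C|x||u|-C|x|^3.$$
For small $\rho$ this implies $\dot q-\mu q\ge|x|^2-C'|u|^2$. Multiply by $e^{-\mu t}$ and integrate. As $q$ is bounded along the solution,
$$C'\int_0^\infty e^{-\mu t}|u|^2\,\mathrm dt\ge q(0,x(0))+\int_0^\infty e^{-\mu t}|x|^2\,\mathrm dt.$$
Take $\mathcal C=\{x:q(0,x)>c'|x|^2\}$ with $c'>0$ small. ∎

**Remark 6.5.** Bound (16) concerns input signals, so it covers dynamic, discontinuous and noncausal controllers. It is local: it says nothing about inputs that let the error leave the ball of radius $\rho$.

If the reference is run $\kappa\ge1$ times faster, then $v$ scales by $\kappa$ and $u$ by $\kappa^2$. The gain needed is then at least $\gamma\kappa$. The feedforward $-L(V_d)v$ of [9] thus has the optimal order of growth in speed whenever the inertia is not a tower.

**Theorem 6.6 (Classification).** *For system (1) on a connected matrix Lie group, the following are equivalent.*

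1. *The inertia is a tower.*
2. *$\mathfrak b_n=0$.*
3. *For all $\Omega,\Gamma,\varepsilon>0$, one smooth static feedback has the three properties of Theorem 5.2 for every reference in $\mathcal R(\Omega,\Gamma)$.*
4. *For every periodic reference and every $\gamma>0$, some controller with $|u|\le\gamma\|E\|$ makes zero error Lyapunov stable.*

*Proof.* Theorem 4.3 gives $1\Leftrightarrow2$, and Theorem 5.2 gives $1\Rightarrow3$. Periodic references belong to the classes $\mathcal R(\Omega,\Gamma)$, so $3\Rightarrow4$. Theorem 6.4 gives $4\Rightarrow1$. ∎

## 7. Attitude Control on $\mathbf{SO}(3)$ and Pose Control on $\mathbf{SE}(3)$

An inertia on $\mathbf{SO}(3)$ is a tower exactly when two principal moments agree. If they do, take $\mathfrak m_1$ to be the symmetry axis. If they do not, (5) gives $\mathfrak b_1=\mathfrak g$. An axisymmetric body therefore needs none of the usual compensation of $L(V_d)v$.

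For three distinct moments the unavoidable energy can be computed exactly. Consider references whose angular velocity has Euclidean norm at most $\Omega$, and set
$$\|v\|_*^2=\sum_{i=1}^3\frac{v_i^2}{a_i},\qquad \lambda=\Omega\sqrt{a_1a_3}=\Omega\sqrt{\frac{(\mathbb I_3-\mathbb I_2)(\mathbb I_2-\mathbb I_1)}{\mathbb I_1\mathbb I_3}}.$$
The number $\lambda$ is the classical instability rate of a steady spin about the intermediate axis. The next result shows that no time-varying reference costs more than this spin.

**Theorem 7.1.** *Let $\mathbb I_1<\mathbb I_2<\mathbb I_3$ and $\Omega,\varepsilon>0$.*

1. *Use (10) with a single block, $k_1=2\lambda$ and $\delta$ small. Every such reference is then locally exponentially stable, and for small initial errors*
$$\int_0^\infty\|u\|_*^2\,\mathrm dt\le2\lambda\|v(0)\|_*^2+\varepsilon\|E(0)\|^2.$$
2. *Let $\omega_d=(0,\Omega,0)$. There is $\rho>0$ such that, if $v(0)$ is an unstable eigenvector of $L(\omega_d)$, every input keeping $\|v\|_*\le\rho$ satisfies*
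$$\int_0^\infty\|u\|_*^2\,\mathrm dt\ge(2\lambda-\varepsilon)\|v(0)\|_*^2.$$

*Proof.* Let $(\cdot,\cdot)_*$ be the inner product of $\|\cdot\|_*$. By (5), the terms in $\omega_{d,1}$ and $\omega_{d,3}$ cancel in the following expression:
$$(L(\omega_d)v,v)_*=-2\omega_{d,2}\,v_1v_3\le\lambda\|v\|_*^2.$$
Equations (11) hold for any inertia. While $\|z\|_*\le\delta$, they give $\frac{\mathrm d}{\mathrm dt}\|z\|_*\le-(\lambda-C\delta)\|z\|_*$. Local exponential stability and (15) follow as in Theorem 5.2. Moreover,
$$\int_0^\infty\|2\lambda z\|_*^2\,\mathrm dt\le\frac{2\lambda^2}{\lambda-C\delta}\|z(0)\|_*^2.$$
Since $z(0)=v(0)+O(\delta\|E(0)\|)$ and $\|w\|_{L^2}=O(\sqrt\delta\,\|E(0)\|)$, claim 1 follows.

For claim 2, $L(\omega_d)$ is self-adjoint for $(\cdot,\cdot)_*$, with eigenvalues $\lambda,0,-\lambda$. Let $p$ be the coordinate of $v$ along the unit unstable eigenvector, and let $y$ be the orthogonal remainder. Split $u$ in the same way. For $0<\mu<\lambda/2$, put $\beta=\mu/(2\lambda)$ and $q=p^2-\beta\|y\|_*^2$. Then
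$$\begin{aligned}\dot q-2\mu q&\ge2(\lambda-\mu)p^2+2\beta\mu\|y\|_*^2+2pu_p-2\beta(y,u_y)_*-C\|v\|_*^3\\&\ge2\mu p^2+\beta\mu\|y\|_*^2-C\|v\|_*^3-\frac{\|u\|_*^2}{2\lambda-4\mu}.\end{aligned}$$
For small $\rho$, the first three terms of the last line have a nonnegative sum. Integrating against $e^{-2\mu t}$ gives $\int_0^\infty\|u\|_*^2\,\mathrm dt\ge(2\lambda-4\mu)\,p(0)^2$. Take $4\mu\le\varepsilon$. ∎

On $\mathbf{SE}(3)$, write the body velocity as $(\omega,\nu)$. General inertias arise here for bodies immersed in a fluid, as in [10].

**Theorem 7.2.** *An inertia on $\mathbf{SE}(3)$ is a tower if and only if, for some choice of body origin,*
$$|(\omega,\nu)|^2=m\,\nu^\top\nu+(\omega-\alpha\nu)^\top\mathbb J\,(\omega-\alpha\nu),$$
*where $m>0$, $\alpha\in\mathbb R$, and $\mathbb J$ is symmetric positive definite with a repeated eigenvalue.*

*Proof.* Let $\mathfrak g=\mathfrak k\oplus\mathfrak m$, with $\mathfrak m\neq0$, be the top level of a tower. The kernel of the action of $\mathfrak k$ on $\mathfrak m$ is an ideal of $\mathfrak g$. If it were nonzero, it would contain all translations. Then $\mathfrak m$ would commute with the translations, hence consist of translations and lie in $\mathfrak k$. This is impossible.

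So $\mathfrak k$ embeds in $\mathfrak{so}(\mathfrak m)$, and $\mathrm{ad}\,\mathfrak k$ preserves some inner product on $\mathfrak g$. The subgroup generated by $\mathfrak k$ is therefore bounded, and it fixes a point. With this point as origin, $\mathfrak k\subset\mathfrak{so}(3)$.

Let $p$ be the linear momentum. By positivity of the energy, $(\omega,p)$ are linear coordinates on $\mathfrak g$. By (7), every element of $\mathfrak m$ is a steady free motion. Since $\dot p=p\times\omega$ for free motions, $\mathfrak m$ lies in the four-dimensional set $\{p\times\omega=0\}$. Hence $\dim\mathfrak k\ge2$, which forces $\mathfrak k=\mathfrak{so}(3)$.

An $\mathfrak{so}(3)$-invariant complement has the form $\{(\alpha\nu,\nu)\}$, and an invariant metric on it is a multiple of $\nu^\top\nu$. The lower levels form a tower on $\mathfrak{so}(3)$. This gives the stated form.

Conversely, for such an inertia, $([x,y]|\xi)$ is a rotation-invariant trilinear form on $\mathfrak m\cong\mathbb R^3$. It is thus a multiple of the determinant, and (6) holds. ∎

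## 8. Conclusion

For fully actuated Lie-Poisson systems with constant inertia, and references with bounded velocity and bounded $\mathrm{Ad}^{\pm1}$, the need for control action is decided by the symmetric product. A tower inertia makes the Euler equation a cascade of rotations, and arbitrarily weak feedback then gives almost global tracking. Any other inertia has exponentially unstable periodic references arbitrarily close to every periodic one, including rest. Along these, every controller that keeps the error small must use a definite gain and energy. We have computed the exact worst-case energy only for the rigid body; its value for a general inertia remains open.

## References

1. J. Bedrossian and S. Punshon-Smith. Chaos in stochastic 2d Galerkin-Navier-Stokes. arXiv:2106.13748.
2. O. I. Bogoyavlenskii. Integrable Euler equations associated with filtrations of Lie algebras. *Mat. Sbornik* 121, 1983.
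3. F. Bullo and A. D. Lewis. *Geometric Control of Mechanical Systems*. Springer, 2005.
4. F. Bullo and R. M. Murray. Tracking for fully actuated mechanical systems: a geometric framework. *Automatica* 35, 1999.
5. J.-P. Conze and Y. Guivarc'h. Remarques sur la distalité dans les espaces vectoriels. *C. R. Acad. Sci. Paris* 278, 1974.
6. V. Guillemin, D. Quillen and S. Sternberg. The classification of the irreducible complex algebras of infinite type. *J. Analyse Math.* 18, 1967.
7. M. Hairer and D. Stacy. Asymptotics of Lyapunov exponents and phase transitions for fluids with degenerate forcing. arXiv:2607.05097.
8. M. Hampsey, P. van Goor, R. Banavar and R. Mahony. Exploiting equivariance in the design of tracking controllers for Euler-Poincare systems on matrix Lie groups. arXiv:2401.16725.
9. M. Hampsey, P. van Goor, R. Banavar and R. Mahony. Equivariant tracking control for fully actuated mechanical systems on matrix Lie groups. arXiv:2511.18800.
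10. M. Hampsey, P. van Goor, R. Banavar and R. Mahony. Tracking control for a dynamic model of an underwater submersible. arXiv:2606.05709.
11. K. Iwasawa. On some types of topological groups. *Ann. of Math.* 50, 1949.
12. B. Jovanović, T. Šukilović and S. Vukmirović. Integrable systems associated to the filtrations of Lie algebras and almost multiplicity free subgroups of compact Lie groups. arXiv:1912.03199.
13. M. Morse. The existence of polar non-degenerate functions on differentiable manifolds. *Ann. of Math.* 71, 1960.
14. E. Priola and J. Zabczyk. Null controllability with vanishing energy. *SIAM J. Control Optim.* 42, 2003.
15. J.-J. E. Slotine and W. Li. On the adaptive control of robot manipulators. *Int. J. Robotics Research* 6, 1987.
16. H. J. Sussmann, E. D. Sontag and Y. Yang. A general result on the stabilization of linear systems using bounded controls. *IEEE Trans. Automat. Control* 39, 1994.
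17. A. R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems Control Lett.* 18, 1992.
18. J. Welde and V. Kumar. Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds. arXiv:2403.04900.

## Appendix A. Scaling the Gradient

*Proof of Lemma 5.1.* Choose a continuous nondecreasing function $\psi\ge1$ with $\psi(d(Q,I))\ge|\nabla\Upsilon(Q)|$. Take a locally finite partition of unity with compact supports, and sum its members with sufficiently small positive coefficients. This gives a smooth $\varphi>0$ such that $F=\varphi\nabla\Upsilon$ has bounded derivatives up to order two and
$$|F(Q)|\le1/\psi(2d(Q,I)).$$

Along a solution, put
$$\ell(t)=d(Q(t),I),\qquad Z=\int_0^\infty|\zeta|\,\mathrm dt,\qquad \sigma(t)=\max\Big(0,\ \ell(t)-\int_0^t|\zeta|\Big).$$
Then $\sigma\le\ell\le\sigma+Z$, and $\dot\sigma\le1/\psi(2\sigma)$ almost everywhere. Hence
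$$\int_{\sigma(0)}^{\sigma(t)}\psi(2x)\,\mathrm dx\le t.$$
Whenever $\sigma(t)\ge\max(Z+2,\sigma(0)+1)$, it follows that $\psi(\ell)\le\psi(2\sigma-2)\le t$. So $|\nabla\Upsilon(Q(t))|\le C+t$ for all $t$, with $C$ depending on the solution.

Now
$$\dot\Upsilon=-\delta\varphi|\nabla\Upsilon|^2+(\nabla\Upsilon|\zeta),$$
and the last term is integrable. Thus $\Upsilon$ is bounded along the solution, which stays in a compact set by properness. The function $|\nabla\Upsilon(Q(t))|^2$ is then integrable and uniformly continuous, so it tends to zero. The limit set of the solution is connected and consists of isolated critical points. It is therefore a single critical point. ∎
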